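# A Cube-Root Law for Safe Inference of Reversible Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angluin's algorithms for the $k$-reversible languages never guess a string outside the target language. We determine what this property costs when it is required only with high probability. The targets are $k$-reversible sets of strings of one length, the examples are independent and uniform on the target, and the learner is given no bound on the number of states. For a fixed alphabet and fixed $k$, the number of examples needed to recover most of a target $L$ is $|L|^{1/3}$, up to factors polynomial in the number of states of $L$. The lower bound holds for each individual target and for learners of unlimited computing power. Below it, a safe learner can add almost nothing to its sample. The upper bound is attained by exhaustive search. For targets of exponential size, Angluin's algorithms need at least $|L|^{1/2-o(1)}$ examples, so their exponent can be improved to $1/3$ and no further.

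Categories and Subject Descriptors: F.4.3 [**Mathematical Logic and Formal Languages**]: Formal Languages; G.3 [**Probability and Statistics**]; I.2.6 [**Artificial Intelligence**]: Learning—*induction*

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Reversible languages, positive data, sample complexity, random lifts

## 1. *Introduction*

A learner that sees only positive examples is never contradicted when it guesses too much. Angluin [3] overcame this difficulty for the $k$-reversible languages. Her algorithm $k$-RI, called ZR when $k=0$, returns the smallest $k$-reversible language containing the sample. The guess therefore lies inside the target, however many states the target has. It equals the target once a characteristic sample has appeared, and for a fixed alphabet and fixed $k$ there is such a sample of polynomial size.

A small characteristic sample may nevertheless be slow to appear among random examples. Random examples also carry evidence that $k$-RI ignores. The absence of repetitions, for instance, suggests that the target is large. We ask how much can be gained by using all such evidence, if the learner may overgeneralize with a small probability $\delta$ on each $k$-reversible target. We call such a learner *safe*.

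Learning without false positives goes back at least to Natarajan [14] and Rivest and Sloan [17]. Inference from random positive examples has been studied in the limit [4], under distributions favoring simple strings [9], and for probabilistic automata of bounded size [7]. We use examples uniformly distributed on the strings of a given length in the target, as De, Diakonikolas, and Servedio [8] do for Boolean functions.

Our main result is a lower bound that applies to every target. Let $L$ be a $k$-reversible set of strings of length $\ell$ over $q$ symbols, and let $0<\varepsilon\le1$. Given

$$N\le \frac{(\varepsilon|L|)^{1/3}}{10^{4}\,q\,\ell^{4/3}}$$

examples, a safe learner guesses at most $(1+\varepsilon)N$ strings, except with probability $\delta+1/10$. Conversely, there is a safe learner that recovers all but an $\varepsilon$ fraction of every $n$-state target $L$, with probability $1-\delta$, from $|L|^{1/3}\,\mathrm{poly}(n,q^{k+1},1/\varepsilon,1/\delta)$ examples. This learner is not computationally efficient.

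Section 2 illustrates where the exponent comes from, and Section 3 fixes notation. Section 4 studies the sublanguages with which a target can be confused. The lower bound is proved in Section 5 and the upper bound in Section 6. Section 7 compares these bounds with the performance of $k$-RI and with other work, and Section 8 lists open questions.

## 2. *An Informal Example*

Let $U$ be a large alphabet of $q$ symbols, and let the target be $U^3$. Choose a random permutation $\pi_y$ of $U$ for each $y\in U$, and consider

$$D=\{\,x\,y\,\pi_y(x) : x,y\in U\,\}.$$

This language is zero-reversible and has only $q^2$ strings. Its examples look like examples of $U^3$ until two of them could be expected to agree in two adjacent positions. That takes about $q=|U^3|^{1/3}$ examples. A learner that guesses $U^3$ much earlier will also do so when the target is $D$.

One might hope for a more deceptive sublanguage. But a zero-reversible sublanguage that spreads its strings evenly over $r$ states at some level retains at most a $1/r$ fraction of $U^3$. It then betrays itself by a repetition after about $\sqrt{q^3/r}$ examples. If $r$ is small, the sublanguage instead has a short description and can be found by search. Over a fixed alphabet and for a general target $L$, these two costs are roughly $\sqrt{|L|/r}$ and $r$, which balance at $r=|L|^{1/3}$.

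For long strings the middle symbol cannot simply be replaced by a block, because reversibility must hold between every two symbols. We shall use a separate permutation for each transition. The paths of different examples will then collide many times, and the task is to show that the learner cannot detect this.

## 3. *Basic Definitions and Notation*

The alphabet $U$ has $q\ge2$ symbols, $\ell\ge2$ is an integer, and $[r]=\{1,\dots,r\}$. Unless stated otherwise, languages are subsets of $U^\ell$. We write $T_L(u)=\{v:uv\in L\}$. The states of the canonical acceptor $A(L)$ are the nonempty sets $T_L(u)$, and we call them the states of $L$. They lie in levels $0,\dots,\ell$, with one initial and one final state.

An acceptor is *zero-reversible* if it and its reverse are deterministic. By [3, Theorems 7 and 14], a language $L$ is $k$-reversible exactly when

$$uxv',\ u'xv',\ u'xv\in L\ \text{ and }\ |x|=k\quad\Longrightarrow\quad uxv\in L. \tag{1}$$

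For $k=0$ this says that distinct sets $T_L(u)$ are disjoint, or equivalently that $A(L)$ is zero-reversible. Condition (1) is preserved by intersection, and $k$-RI computes the closure of its sample under (1).

A *target* is a nonempty $k$-reversible subset of $U^\ell$. The strings of length $\ell$ in any $k$-reversible regular language form a target, if there are any. *Examples* are drawn independently and uniformly from the target. A *learner* is a possibly randomized map from finite sequences of examples to subsets of $U^\ell$. It may depend on $U$, $k$, and $\ell$.

A learner is *$\delta$-safe* if, for every target and every number of examples, its guess is contained in the target with probability at least $1-\delta$. It is *weakly $\delta$-safe* if, with that probability, at least half of the guessed strings belong to the target.

The following block coding reduces everything to $k=0$. For $w=a_1\cdots a_\ell$, let $\hat w$ be the string of length $\ell$ whose $i$th symbol is the block $a_{\max(1,i-k)}\cdots a_i$. Let $\hat L=\{\hat w:w\in L\}$. The new alphabet has at most $2q^{k+1}$ symbols.

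**LEMMA 1.** *$L$ is $k$-reversible if and only if $\hat L$ is zero-reversible. If $L$ has $n$ states, then $\hat L$ has at most $nq^k$ states, each with at most $q$ outgoing transitions.*

PROOF. Cut the coded strings after $i$ symbols. If $k<i<\ell$, the left part records $a_1\cdots a_i$ and the right part records $a_{i-k+1}\cdots a_\ell$. The zero-reversibility condition at this cut is therefore (1) with $|u|=i-k$. The other cuts impose no condition, because one part determines the whole string. The remaining instances of (1), in which $u$ or $v$ is empty, are also trivial.

A quotient of $\hat L$ is determined by the corresponding quotient of $L$ and the last $k$ symbols read, or all symbols read if there are fewer. The next block is then determined by the next symbol. □

## 4. *Sublanguages of a Zero-Reversible Language*

4.1. LARGE SUBLANGUAGES. Let $D\subseteq C$ be nonempty zero-reversible languages, and let $C$ have $n$ states. The strings of $C$ passing through a state $v$ form a rectangle $XY$, where $X$ consists of the prefixes leading to $v$ and $Y$ of the suffixes accepted from $v$. Group the members of $X$ by their nonempty quotients in $D$. This expresses $D\cap XY$ as a union of rectangles $X_iY_i$, where the $X_i$ are disjoint and so are the $Y_i$. Every state of $D$ is one of these sets $Y_i$ for exactly one $v$, since distinct states of $C$ accept disjoint sets of suffixes.

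For $0<\eta<1$, call a transition of $A(C)$ *heavy* if at least $5\eta|C|$ strings use it. Let $\mathrm{core}_\eta(C)$ consist of the strings of $C$ that use only heavy transitions.

**LEMMA 2.** *If $|D|\ge(1-\eta)|C|$, then $D$ contains $\mathrm{core}_\eta(C)$.*

PROOF. Some string of $D$ passes through each endpoint $v$ of a heavy transition. Number the rectangles at $v$ so that $Y_1$ is largest. Call $X_1Y_1$ the *main rectangle*, and put $X(v)=X_1$. For $i>1$ the set $X_iY_1$ misses $D$, so

$$\sum_{i>1}|X_i||Y_i|\le\sum_{i>1}|X_i||Y_1|\le\eta|C|.$$

Hence at most $2\eta|C|$ strings of $C$ pass through $v$ outside its main rectangle.

Consider a heavy transition from $v$ to $v'$ on the symbol $a$. Some string $xay$ using it lies in the main rectangles of both states, so $x\in X(v)$ and $xa\in X(v')$. Any $x'\in X(v)$ has $T_D(x')=T_D(x)$, and therefore $T_D(x'a)=T_D(xa)$. Thus $X(v)a\subseteq X(v')$.

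At the initial state $X(v)$ consists of the empty string, and at the final state it is contained in $D$. Induction along a string of the core completes the proof. □

**LEMMA 3.** *There is a zero-reversible $B\subseteq D$ with $|B|\ge(1-\eta/4)|D|$ that has at most $4n^2|C|/(\eta|D|)$ states.*

PROOF. Give the state $Y_i$ of $D$ the weight $\sqrt{|X_i||Y_i|}$, the square root of the number of strings of $D$ passing through it. By the Cauchy–Schwarz inequality, the weights over one state of $C$ sum to at most $\sqrt{|X||Y|}\le\sqrt{|C|}$. The total weight is thus at most $n\sqrt{|C|}$.

Delete from $A(D)$ all states of weight less than $\theta=\eta|D|/(4n\sqrt{|C|})$. This loses at most $\theta n\sqrt{|C|}=\eta|D|/4$ strings and leaves at most $n\sqrt{|C|}/\theta$ states. The remaining acceptor is zero-reversible. □

4.2. RANDOM SUBLANGUAGES. Let $L$ be zero-reversible, with at most $q$ transitions leaving each state. The alphabet itself may be larger. Fix an integer $r$ with $1\le r<|L|$. The construction below is a variant of the random graph lifts of Amit and Linial [2].

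Let $b(v)$ be the number of suffixes accepted from the state $v$, and number these suffixes $1,\dots,b(v)$. Call $v$ *large* if $b(v)>r$, and *small* otherwise. The initial state is large, the final state is small, and successors of small states are small.

Let $\Phi$ be the set of prefixes whose paths end at their first small state. For $u\in\Phi$ leading to $v$ and $z\in[r]$, let $\langle u,z\rangle$ be $u$ followed by the $z$th suffix of $v$. It is undefined if $z>b(v)$. Each string of $L$ equals $\langle u,z\rangle$ for exactly one pair. At each level fewer than $|L|/r$ prefixes lead to large states. Consequently,

$$1\le g\le q\ell,\qquad\text{where }\ g=r|\Phi|/|L|. \tag{2}$$

For each transition $e$ leaving a large state, choose a permutation $\pi_e$ of $[r]$, uniformly and independently. Suppose that $u\in\Phi$ follows the transitions $e_1,\dots,e_\tau$. Its *track from $c\in[r]$* is the sequence of positions

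$$c_0=c,\qquad c_t=\pi_{e_t}(c_{t-1}).$$

*Step $t$* of the track is the pair $(e_t,c_{t-1})$. Let $f(u)$ be the last position of the track from 1, and put

$$L_\pi=\{\langle u,f(u)\rangle : u\in\Phi\text{ and this string is defined}\}.$$

**LEMMA 4.** *$L_\pi$ is a zero-reversible subset of $L$. If $L$ has $n$ states, then $L_\pi$ has at most $nr$.*

PROOF. Take as states the pairs $(v,i)$ with $1\le i\le\min(r,b(v))$. The initial and final states are those of $A(L)$, paired with 1. Let $e$ lead from $v$ to $v'$ on $a$. If $v$ is large, let $a$ lead from $(v,i)$ to $(v',\pi_e(i))$ whenever that state exists. If $v$ is small, let $a$ lead from $(v,i)$ to $(v',i')$ when suffix $i$ of $v$ is $a$ followed by suffix $i'$ of $v'$.

This acceptor accepts $L_\pi$. Each transition of $A(L)$ has been replaced by a partial injection, so the acceptor is deterministic in both directions. □

Fix $u_1,\dots,u_K\in\Phi$, and let $\gamma_j$ be the track of $u_j$ from 1. For $c\in[r]$, say that $u\in\Phi$ is *$c$-shadowed by $\gamma_1,\dots,\gamma_j$* if, at every step, at least one of the tracks of $u$ from 1 and from $c$ shares that step with one of $\gamma_1,\dots,\gamma_j$. Call $u$ *$c$-spurious* if this holds for some $j\le K$ with $u\notin\{u_1,\dots,u_j\}$.

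**LEMMA 5.** *If $r\ge2\ell K$, then for each $c$ the expected number of $c$-spurious prefixes is at most $4\ell K^2/r$.*

PROOF. Let $u$ be $c$-spurious, with $j$ as in the definition. One of its two tracks shares its last step with some $\gamma_i$, $i\le j$. Follow this pair backward for as long as they share steps. If we reach the beginning, stop. Otherwise we reach a step at which the pair *collide*: they take different steps and arrive at the same state and position. One of the two tracks of $u$ shares this step with one of $\gamma_1,\dots,\gamma_j$, so we may repeat the procedure from there.

We obtain times $0=t_0<t_1<\dots<t_m<t_{m+1}=|u|$ and indices $j_0,\dots,j_m\le j$ with two properties.

(a) The prefix $u$ follows the transitions of $u_{j_i}$ in steps $t_i+1,\dots,t_{i+1}$.

(b) For $1\le i\le m$, a designated one of the two tracks of $u$ collides with $\gamma_{j_i}$ in step $t_i$.

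The last transition of $u$ enters a small state, so $|u|=|u_{j_m}|$. By (a), the times $t_1,\dots,t_m$ and the indices determine $u$. Moreover $m\ge1$, since otherwise $u=u_{j_0}$.

Now fix the times, the indices, and the designated tracks. Condition on the permutations at all levels before step $t_i$. A collision in that step requires $\pi_e(x)=\pi_{e'}(x')$ for two known, distinct pairs $(e,x)$ and $(e',x')$. This has probability 0 if $e=e'$, and $1/r$ otherwise. Since the times are distinct, (b) has probability at most $r^{-m}$. The expected number of $c$-spurious prefixes is therefore at most

$$\sum_{m\ge1}\binom{\ell}{m}K^{m+1}\Big(\frac2r\Big)^m=K\Big[\Big(1+\frac{2K}{r}\Big)^{\ell}-1\Big]\le\frac{4\ell K^2}{r}.\qquad\square$$

To rule out collisions altogether, one would take $r$ larger than $K^2$, and this would yield only the exponent $1/4$. The next lemma needs $r$ merely linear in $K$.

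**LEMMA 6.** *Let $r\ge2\ell K$, and let $u_1,\dots,u_K$ be independent and uniform in $\Phi$. The sequence $(u_j,f(u_j))_{j\le K}$ is within total variation distance $3K^2/|\Phi|$ of the uniform distribution on $(\Phi\times[r])^K$.*

PROOF. First fix $u_1,\dots,u_K$, and write $z_i=f(u_i)$. Fix $j$, choose $c$ uniformly in $[r]$, and let $z'$ be the last position of the track of $u_j$ from $c$. Then $z'$ is uniform and independent of $\pi$.

Let $G$ be the set of pairs $(\pi,c)$ for which $u_j$ is not $c$-shadowed by $\gamma_1,\dots,\gamma_{j-1}$. For such a pair, take the first step at which neither track of $u_j$ shares its step with these tracks. Let the two steps be $(e,x)$ and $(e,x')$, and interchange the values $\pi_e(x)$ and $\pi_e(x')$.

This operation changes neither $\gamma_1,\dots,\gamma_{j-1}$ nor the step selected, so it is an involution of $G$. It interchanges $z_j$ and $z'$. Since $(\pi,c)$ is uniformly distributed, the distance between

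$$(z_1,\dots,z_{j-1},z_j)\quad\text{and}\quad(z_1,\dots,z_{j-1},z')$$

is at most $\Pr[(\pi,c)\notin G]$.

By Lemma 5, the average of this probability over $u_j\in\Phi$ is at most

$$\frac{K+4\ell K^2/r}{|\Phi|}\le\frac{3K}{|\Phi|}.$$

Replace $z_K,\dots,z_1$ one at a time by independent uniform values, apply the triangle inequality, and average over the prefixes. □

## 5. *The Lower Bound*

**THEOREM 7.** *Let $k\ge0$, let $L\subseteq U^\ell$ be any $k$-reversible target, and let $0<\varepsilon\le1$. Suppose that a learner receives $N$ examples of $L$, where*

$$1\le N\le\frac{(\varepsilon|L|)^{1/3}}{10^4\,q\,\ell^{4/3}}.$$

(1) *If the learner is $\delta$-safe, then it guesses more than $(1+\varepsilon)N$ strings with probability at most $\delta+1/10$.*

(2) *If the learner is weakly $\delta$-safe, then it guesses more than $8N$ strings with probability at most $\delta+1/10$.*

PROOF. We use safety only on subsets of $L$. By Lemma 1 we may therefore assume that $L$ is zero-reversible, with at most $q$ transitions leaving each state. Put

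$$r=\lceil10^6q^2\ell^3N/\varepsilon\rceil.$$

The hypothesis gives $r<|L|$, so Section 4.2 applies. Put $K=\lceil50gN\rceil\le51gN$. By (2), we have $r\ge2\ell K$ and

$$\frac{4\ell K^2}{r}\le\frac{\varepsilon N}{50},\qquad
\frac{4}{r-K}\le\frac1{50},\qquad
\frac{3K^2}{|\Phi|}\le\frac{3\cdot51^2\,q\ell N^2r}{|L|}\le\frac1{50}. \tag{3}$$

Consider two experiments, each consisting of a sequence of trials. A trial draws $u$ uniformly from $\Phi$. In the *ideal* experiment it also draws $z$ uniformly from $[r]$. In the *lifted* experiment it sets $z=f(u)$, with the same $\pi$ in all trials. The trial *succeeds* if $\langle u,z\rangle$ is defined, and then produces that string.

Successful ideal trials produce independent uniform examples of $L$. Given $\pi$, successful lifted trials produce independent uniform examples of $L_\pi$. If $L_\pi$ is empty, no lifted trial succeeds.

Run the learner on the first $N$ strings produced, and call its guess $H$. Let $E$ be the event that $N$ successes occur within $K$ trials and $|H|$ exceeds the bound in question. An ideal trial succeeds with probability $1/g$. By Markov's inequality, more than $K$ ideal trials are needed with probability at most $1/50$. Lemma 6 and (3) now show that the probability to be estimated is at most

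$$\Pr\nolimits_{\text{lifted}}[E]+2/50. \tag{4}$$

In the lifted experiment, suppose that the $N$th success occurs in trial $j\le K$. Condition on $j$, on $u_1,\dots,u_j$, on their tracks, and on the learner's random choices. This determines $H$. It fixes at most $K$ values of each $\pi_e$, and leaves the permutations independent and uniform subject to those values.

Call $\langle u,z\rangle$ *forced* if the track of $u$ from 1 uses only steps of $\gamma_1,\dots,\gamma_j$ and ends at $z$. The conditioning determines which strings are forced. Each forced string is an example or arises from a 1-spurious prefix, and each prefix gives at most one. By Lemma 5, (3), and Markov's inequality, the unconditional probability that there are more than $(1+\varepsilon)N$ forced strings is at most $1/50$.

We claim that a string $w$ that is not forced belongs to $L_\pi$ with conditional probability at most $1/(r-K)$. We may assume that $w=\langle u,z\rangle\in L$. If the track of $u$ uses only fixed values, then it ends somewhere other than $z$, and $w\notin L_\pi$. Otherwise, the first value that is not fixed sends it to a position uniformly distributed over at least $r-K$ possibilities. The later steps apply independent permutations, which cannot increase the largest point probability. This proves the claim.

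Suppose now that at most $(1+\varepsilon)N$ strings are forced and that $E$ occurs. In case (1), $H$ contains a string that is not forced, so $H\subseteq L_\pi$ has conditional probability at most $1/(r-K)$. In case (2), less than a quarter of $H$ is forced. By Markov's inequality, the conditional probability that at least half of $H$ lies in $L_\pi$ is at most $4/(r-K)$.

By Lemma 4 every nonempty $L_\pi$ is a target, so the learner violates its guarantee with probability at most $\delta$. In both cases, then, $\Pr_{\text{lifted}}[E]\le\delta+2/50$. Substitution in (4) finishes the proof. □

*Remark 8.* The learner in Theorem 7 may be designed with full knowledge of $L$. For $k=0$ and an $n$-state language $L$, the proof uses safety only on sublanguages with $O(nq^2\ell^3N/\varepsilon)$ states. The conclusion thus persists when the learner is promised any bound of at least that size on the number of states.

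## 6. *A Safe Inference Algorithm*

The algorithm CR combines a test for repeated examples, as in uniformity testing [12], with a counting argument of the Occam type [5]. We describe it for $k=0$. For general $k$, it codes the examples as in Lemma 1, runs over the block alphabet, and outputs the strings whose codes it guesses.

6.1. THE ALGORITHM CR. Fix $\varepsilon,\delta\in(0,1)$. A *candidate* is any nonempty zero-reversible $C\subseteq U^\ell$. If $C$ has $n$ states, associate with it the numbers

$$\eta=\frac{\varepsilon}{5qn},\qquad R=|C|^{1/3},\qquad s=\Big\lceil\frac{4n^2R}{\eta}\Big\rceil,$$

$$\kappa=\ln\frac{2^n(n+1)^{qn}}{\delta},\qquad M=\Big\lceil\frac{8\kappa qs\ln(s+1)}{\eta^2}\Big\rceil.$$

Since $A(C)$ has at most $qn$ transitions, $\mathrm{core}_\eta(C)$ contains at least $(1-\varepsilon)|C|$ strings.

**Algorithm CR**

*Input:* a nonempty finite sequence of examples.

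*Output:* a zero-reversible language.

1. For each candidate $C$ containing at least $M$ of the examples, take the first $M$ examples that lie in $C$. Declare that $C$ *passes* if both of the following hold.

   (a) These $M$ examples are distinct.

   (b) No zero-reversible $B\subseteq C$ with at most $s$ states and $|B|\le(1-\eta)|C|$ contains $(1-\eta/2)M$ or more of them.

2. Run ZR on the union of the sample and the cores of all candidates that pass, and output the resulting language.

6.2. THE SAFETY OF CR

**THEOREM 9.** *For every target $L$, with probability at least $1-\delta$, all the guesses that CR makes along an infinite sequence of examples are contained in $L$.*

PROOF. By Lemma 1 we may take $k=0$. Call a candidate *bad* if its core is not contained in $L$. If no bad candidate ever passes, every input to ZR lies in $L$, and so does every output.

Let $C$ be bad, and let $D=C\cap L$. If $D$ is empty, then $C$ is never tested. Otherwise it is tested on $M$ independent uniform examples of $D$, the same ones at every stage. By Lemma 2, $|D|<(1-\eta)|C|$.

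If $|D|<R^2$, then (a) holds with probability at most

$$\exp\big(-M(M-1)/(2R^2)\big)\le e^{-\kappa}.$$

If $|D|\ge R^2$, Lemma 3 gives a zero-reversible $B\subseteq D$ with at most $s$ states that contains a $1-\eta/4$ fraction of $D$. By Hoeffding's inequality, (b) holds with probability at most $\exp(-M\eta^2/8)\le e^{-\kappa}$.

A candidate with $n$ states is determined by its transition table, with the initial and final states numbered 1 and 2. There are thus at most $(n+1)^{qn}$ such candidates. The probability that some bad candidate passes is at most $\sum_{n\ge2}2^{-n}\delta<\delta$. □

6.3. THE NUMBER OF EXAMPLES

**THEOREM 10.** *There is a polynomial $P$ with the following property. Let $L\subseteq U^\ell$ be a $k$-reversible target with $n$ states. Given at least*

$$|L|^{1/3}\,P(n,q^{k+1},1/\varepsilon,1/\delta)$$

*examples, CR guesses at least $(1-\varepsilon)|L|$ strings of $L$ with probability at least $1-\delta$.*

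PROOF. Again we may take $k=0$. Consider the candidate $C=L$. Since $|L|\le q^n$, we have $M\le pR$, where $p$ is a fixed polynomial in $n$, $q$, $1/\varepsilon$, and $1/\delta$.

Suppose first that $M^2\le\delta|L|$. Then (a) fails with probability at most $\delta/2$. Condition (b) concerns at most $(s+1)^{qs}$ languages $B$. By Hoeffding's inequality it fails with probability at most

$$(s+1)^{qs}\exp(-M\eta^2/2)\le e^{-\kappa}\le\delta/2.$$

After $M$ examples, therefore, $L$ passes with probability at least $1-\delta$, and its core is included in the guess.

If instead $M^2>\delta|L|$, then $p^2R^2>\delta R^3$, so $|L|<(p^2/\delta)^3$. In this case $\lceil|L|\ln(|L|/\delta)\rceil$ examples, a polynomial number, include all of $L$ with probability at least $1-\delta$. □

## 7. *Some Comparisons*

The guess of a 0-safe learner is contained in that of $k$-RI, because the observed examples have positive probability when the latter guess is the target. We now show that $k$-RI needs many more examples than CR.

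The proof adapts the counting behind Gromov's density one-half theorem for random groups [10, 15], together with the intermediate-size argument of Aizenman and Lebowitz [1]. It uses the known connection between reversible acceptors and free groups [16, 18].

Write $\mathrm{cl}(W)$ for the smallest zero-reversible language containing $W$. A *witness* for $w$ is an inclusion-minimal set $W$ with $w\in\mathrm{cl}(W)$.

**LEMMA 11.** *Let $L$ be zero-reversible and $j\ge2$. There are at most $\ell^{c_j}|L|^{(j+1)/2}$ pairs $(W,w)$ in which $W\subseteq L$ is a witness for $w$ and $|W|=j$. Here $c_j$ depends only on $j$.*

PROOF. The acceptor $A$ of $\mathrm{cl}(W)$ is obtained from $j$ paths with common endpoints by *folding*, that is, by repeatedly identifying equally labeled transitions with a common tail or head. A fold removes one transition and at most one state, so $A$ has cyclomatic number at most $j-1$. Hence at most $2(j-1)$ of its states have indegree or outdegree greater than one.

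We claim that each transition lies on the paths of at least two strings of $W\cup\{w\}$. Folds are surjective on fundamental groups [18]. The path of $w$ is therefore homotopic to an alternating product $x_1x_2^{-1}x_3\cdots x_{2i+1}$ of paths of members of $W$.

Every transition lies on the path of some $x\in W$. Suppose that one lies on no other of the $j+1$ paths. Relabel it by an element of the free group on the alphabet, chosen so that the path of $x$ reads another member of $W$. The other paths keep their labels, so $w$ equals an alternating product of members of $W-\{x\}$.

This product labels a walk from the initial to the final state in the acceptor of $\mathrm{cl}(W-\{x\})$, with inverse symbols read backward. That acceptor is deterministic in both directions, so each cancellation in the label removes a backtrack from the walk. It therefore accepts $w$, contrary to minimality. The claim follows.

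List the $j+1$ strings with $w$ first. At each position, partition the list according to the transition used. The partition changes at most $2(j-1)$ times, so at most $\ell^{c_j}$ sequences of partitions can occur.

Given the sequence, a list is specified by one symbol for each block of each partition. Each such symbol appears in at least two strings, and each string has at most $|L|$ possible values. Shearer's inequality [6] says that if every coordinate is retained by at least two of a family of projections, then the squared size of a finite set is at most the product of the sizes of its projections. There are thus at most $|L|^{(j+1)/2}$ lists. □

**THEOREM 12.** *For each $\alpha\in(0,1/2)$ there is a constant $c$ with the following property. For every $k$ and every $k$-reversible target $L\subseteq U^\ell$, the guess of $k$-RI on $N\le|L|^{1/2-\alpha}$ examples has more than $2N$ strings with probability at most $\ell^c|L|^{-\alpha}$.*

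PROOF. By Lemma 1 take $k=0$. Any $j$ given strings all appear with probability at most $(N/|L|)^j$. By Lemma 11, the expected number of pairs $(W,w)$ with $W$ a witness of size $j\ge2$ in the sample is at most

$$\ell^{c_j}N|L|^{-\alpha(j-1)}.$$

Put $J=\lceil1/\alpha\rceil$. By Markov's inequality, except with probability $\ell^c|L|^{-\alpha}$, the sample contains no witness with size in $(J,3J]$, and at most $N$ strings have a witness in it with size in $[2,J]$.

In that event, the strings with a witness of size at most $J$ in the sample are closed under (1). Indeed, a string derived from three of them has a witness of size at most $3J$, and hence at most $J$. These strings make up the whole guess, and there are at most $2N$ of them. □

*Example 13.* The language $\{0,1\}^\ell$ has $\ell+1$ states. The $\ell+1$ strings containing at most one 1 form a characteristic sample for ZR. To recover half of this language from random examples, ZR needs at least $2^{(1/2-o(1))\ell}$ of them. With $\delta=1/10$, CR needs only $2^{\ell/3}\ell^{O(1)}$, and every $\delta$-safe learner needs $\Omega(2^{\ell/3}\ell^{-4/3})$.

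The same exponents, relative to $|L|$, apply to the strings of length $\ell$ in any fixed $k$-reversible language, along lengths at which their number grows exponentially. Such targets have $O(\ell)$ states. □

Distribution-free lower bounds for one-sided learning [14] choose an unfavorable target and distribution. In Theorem 7 the target is arbitrary and the distribution is uniform. The polynomial bounds of Clark and Thollard [7] assume a given bound on the number of states, as well as a distinguishability parameter. Remark 8 shows why a size bound matters in our model.

Giapitzakis et al. [11] use random walks on symmetric groups to prove that semiautomata are hard to learn by statistical queries. Lemma 6 instead limits the information in the sample itself. The conflict between validity and breadth studied by Kalavasis, Mehrotra, and Velegkas [13] is close in spirit to Theorem 7, but their results concern general countable classes. We know of no earlier determination of the number of examples needed for safe inference of reversible languages.

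## 8. *Conclusions*

For uniform examples of one length, the reversible languages can be inferred safely from about $|L|^{1/3}$ examples. With appreciably fewer, no safe learner does much better than to repeat its sample.

Three questions remain open. First, we do not know whether a safe learner running in time polynomial in its sample can achieve any exponent below $1/2$. Second, our bounds differ by a factor polynomial in $n$ and $q^{k+1}$, so they do not determine the exponent when $k$ is proportional to $\ell$. Third, Theorem 7 permits $\varepsilon N$ new strings. It may be that, a polynomial factor below the cube root, a safe learner cannot name even one.
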